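# CYCLIC ITERATION WITH VANISHING REGULARIZATION FOR A CONSTRAINED LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

The cyclic algorithm of Reich and Xu is studied for a solvable constrained least squares problem in a Hilbert space, when the step sizes $\alpha_n$ and the regularization parameters $\varepsilon_n$ tend to zero and $\sum\alpha_n\varepsilon_n=\infty$. For projections onto polyhedra, these conditions alone guarantee strong convergence to the minimum norm solution if and only if the operator has closed range. For any operator and nonincreasing steps, $\alpha_n^2=O(\varepsilon_n)$ suffices for projections onto polyhedra, and $\alpha_n=O(\varepsilon_n)$ suffices for projections onto closed convex sets when Lagrange multipliers exist. If the parameters are powers of $n$, each condition is also necessary for convergence throughout its class. For nonexpansive mappings under the hypotheses of Reich and Xu, it suffices that $\varepsilon_n$ decrease slowly enough, at a rate depending on the problem and the steps.

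## 1. Introduction

Let $A$ be a bounded linear operator on a real Hilbert space $H$ and let $b\in H$. Let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings whose fixed-point sets $C_i=F(T_i)$ have a nonempty intersection $C$. We are concerned with the problem

$$\min_{x\in C} f(x):=\tfrac12\|Ax-b\|^2. \tag{1.1}$$

We write $S$ for its solution set and, when $S\neq\emptyset$, $S^\circ$ for the point of $S$ of least norm. For $\varepsilon>0$, the minimizer of $f_\varepsilon:=f+\frac{\varepsilon}{2}\|\cdot\|^2$ over $C$ is denoted by $x_\varepsilon$.

Extend the $T_i$ periodically in $i$. Given $x_0\in H$, $\alpha_n\in[0,1]$, and $\varepsilon_n>0$, define

$$x_n=\bigl(I-\alpha_n(A^*A+\varepsilon_nI)\bigr)T_nx_{n-1}+\alpha_nA^*b,\qquad n\ge1. \tag{1.2}$$

For a constant $\varepsilon_n\equiv\varepsilon>0$, Reich and Xu [13, Theorem 3.6] proved that $x_n\to x_\varepsilon$ provided that

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{\alpha_{n+N}}\to1\ \text{ or }\ \sum_n|\alpha_{n+N}-\alpha_n|<\infty, \tag{1.3}$$

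$$F(R_i)=C\ \text{ for all } i,\qquad\text{where } R_i:=T_{i+N}\cdots T_{i+1}. \tag{1.4}$$

(Their statement prints the products in the opposite order; their proof uses (1.4).) Solving (1.1) then takes a second limit, $\varepsilon\downarrow0$. They asked [13, Remark 3.9] whether the single sequence (1.2) converges to $S^\circ$ when $\varepsilon_n\to0$.

We extend their theorem to vanishing $\varepsilon_n$ and show that the answer depends on the geometry of the problem. Suppose that $S\ne\emptyset$, $\alpha_n\to0$, $\varepsilon_n\to0$, $\sum\alpha_n\varepsilon_n=\infty$, and that $T_i$ is the projection $P_i$ onto $C_i$. Then $x_n\to S^\circ$ in each of the following cases:

- the $C_i$ are polyhedra and $A$ has closed range;
- the $C_i$ are polyhedra, $\{\alpha_n\}$ is nonincreasing, and $\alpha_n^2=O(\varepsilon_n)$;
- Lagrange multipliers exist, $\{\alpha_n\}$ is nonincreasing, and $\alpha_n=O(\varepsilon_n)$.

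These cases go beyond the conditions $\alpha_n=o(\varepsilon_n)$ and $\sum\alpha_n^2<\infty$ used for related methods (see Remark 3.2). Our main result, Theorem 3.3, also has a fourth case for general nonexpansive mappings, which contains the theorem of Reich and Xu. Section 4 shows that the closed range assumption and the two growth conditions are sharp. In particular, the question has a negative answer in general, even for two half-spaces.

## 2. Behavior of the unregularized iteration

Fix $p\in S$ and put $g=\nabla f(p)$. By an *orbit* we mean a finite sequence $y_m,\dots,y_n$ with

$$z_k=T_ky_{k-1},\qquad y_k=z_k-\alpha_k\nabla f(z_k),\qquad m<k\le n. \tag{2.1}$$

This section estimates how far an orbit can drift from $p$. Sums over $k$ run over $m<k\le n$ unless otherwise indicated. In the lemmas and proofs we translate so that $p=0$. Then $g=-A^*b$ and $\nabla f(x)=g+A^*Ax$.

Two elementary facts are used repeatedly. If $\alpha\ge0$ and $\alpha\|A\|^2\le1$, expanding the square gives

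$$\|d-\alpha A^*h\|^2\le\|d\|^2-\alpha\|Ad\|^2+\alpha\|h-Ad\|^2,\qquad d,h\in H. \tag{2.2}$$

For nonnegative numbers we have $((s+a)^2+c)^{1/2}\le(s^2+c)^{1/2}+a$. Hence, by induction,

$$s_k\le(s_{k-1}^2+c_k)^{1/2}+a_k\ \ (m<k\le n)\quad\Longrightarrow\quad s_n\le\Bigl(s_m^2+\sum c_k\Bigr)^{1/2}+\sum a_k. \tag{2.3}$$

The first lemma below is Hoffman's bound [9], applied in the span of the given vectors. The second is the demiclosedness principle (see [7]).

**LEMMA 2.1.** *For finitely many $a_j\in H$, let $K=\{x:\langle a_j,x\rangle\le0\text{ for all }j\}$. There is $\kappa$ such that $d(x,K)\le\kappa\max_j\langle a_j,x\rangle_+$ for all $x\in H$.*

**LEMMA 2.2.** *If $R:H\to H$ is nonexpansive, $u_j\to u$ weakly, and $u_j-Ru_j\to0$, then $Ru=u$.*

A *polyhedron* is an intersection of finitely many closed half-spaces; $H$ itself is allowed. Suppose that the $C_i$ are polyhedra. Write the constraints of $C_i$ that are active at $0$ as $\langle a_j,x\rangle\le0$, $j\in J_i$, with $\|a_j\|=1$ and disjoint index sets $J_i$. Let $J=\bigcup J_i$. For $F\subset J$, put

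$$K_i^F=\{x:\langle a_j,x\rangle\le0,\ j\in F\cap J_i\},\qquad K^F=\bigcap_iK_i^F,\qquad E^F=\operatorname{span}\{a_j:j\in F\}.$$

The projection $P_i^F$ onto $K_i^F$ does not increase norms, moves each point by a vector of $E^F$, and commutes with translations by $(E^F)^\perp$. Near $0$ we have $P_i=P_i^J$.

Let $G\subset F$. Suppose that $\langle a_j,q\rangle=0$ for $j\in G$ and $\langle a_j,q\rangle\le-1$ for $j\in F\setminus G$. Then

$$P_i^F(tq+x)=tq+P_i^Gx,\qquad \|x\|\le t. \tag{2.4}$$

Indeed, the right side equals $P_i^G(tq+x)$ and belongs to the smaller set $K_i^F$.

**LEMMA 2.3.** *Let $F\subset J$ and $w_m=0$. The following hold with constants independent of $m,n,\delta,\lambda$, and the steps.*

- (i) *If $\|w_k-P_k^Fw_{k-1}\|\le\delta$ for $m<k\le n$, then $d(w_k,K^F)\le M_0\delta$ for these $k$.*
- (ii) *Suppose that $\langle g,\cdot\rangle\ge0$ on $K^F$. Then $g\in E^F$. If $w_k=P_k^Fw_{k-1}-\alpha_kg$ with $0\le\alpha_k\le\lambda$, then $\|w_k\|\le M_1\lambda$.*

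*Proof.* (i) Apply $N$ consecutive projections $P_k^F$ to a point $x$. Let $x'$ be the result and $s$ the sum of the squared lengths of the $N$ moves. Then
$$d(x',K^F)^2\le d(x,K^F)^2-s,\qquad d(x,K_i^F)\le(Ns)^{1/2}\ \text{ for all } i.$$
Lemma 2.1 gives $d(x',K^F)\le\theta\, d(x,K^F)$ with a fixed $\theta<1$. Therefore $d(w_{k+N},K^F)\le\theta\, d(w_k,K^F)+N\delta$. Since $\|w_k\|\le N\delta$ for $k\le m+N$, we may take $M_0=N/(1-\theta)$.

(ii) The cone $K^F$ contains the subspace $(E^F)^\perp$, so $g\in E^F$. Put $Z=K^F\cap g^\perp$ and $G=\{j\in F:a_j\perp Z\}$. Adding one element of $Z$ for each $j\in F\setminus G$, we find $q\in Z$ as required in (2.4).

If $x\in K^G$, then $tq+x\in K^F$ for large $t$, and so $\langle g,x\rangle\ge0$. Equality forces $tq+x\in Z$ and hence $x\perp E^G$. Thus $g\in E^G$, and $\langle g,\cdot\rangle$ is positive on $(K^G\cap E^G)\setminus\{0\}$. By compactness, there is $c>0$ with

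$$\langle g,x\rangle\ge c\|x\|-(c+\|g\|)\,d(x,K^G),\qquad x\in E^G.$$

Define $w'_m=0$, $z'_k=P_k^Gw'_{k-1}$, and $w'_k=z'_k-\alpha_kg$. These points lie in $E^G$. Since $d(z'_k,K^G)\le d(w'_{k-1},K^G)$, part (i) yields a constant $M$ such that

$$\|w'_k\|^2\le\|z'_k\|^2-\alpha_k\bigl(2c\|z'_k\|-M\lambda\bigr).$$

So either $\|w'_k\|\le\|w'_{k-1}\|$, or $\|w'_k\|\le t:=(M/(2c)+\|g\|)\lambda$. Hence $\|w'_k\|\le t$ for all $k$. By (2.4), $tq+w'_k$ obeys the same recursion as $w_k$. Nonexpansiveness gives $\|w_k-tq-w'_k\|\le t\|q\|$, whence $\|w_k\|\le(1+2\|q\|)t$. $\square$

**THEOREM 2.4.** *Let the $C_i$ be polyhedra and $T_i=P_i$. For each $\eta>0$, there are $M,\lambda_0>0$ such that every orbit with $0\le\alpha_k\le\lambda\le\lambda_0$ satisfies*

$$\|y_n-p\|\le\Bigl(\|y_m-p\|^2+\eta\lambda^2\sum\alpha_k\Bigr)^{1/2}+M\lambda. \tag{2.5}$$

*If $A$ has closed range, this also holds with $\eta=0$.*

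*Proof.* We compare the orbit with that of a model problem having fewer constraints and a truncated operator. Assume throughout that $\lambda\le1$ and $\lambda\|A\|^2\le1$.

(1) *The constraints of the model.* Let $Y$ be the closure of $A((E^J)^\perp)$, and put
$$Z=\{x\in K^J:Ax\in Y\},\qquad F=\{j\in J:a_j\perp Z\}.$$
Choose $q\in Z$ with $\langle a_j,q\rangle\le-1$ for $j\in J\setminus F$. Adding an element of $(E^J)^\perp$ to $q$ preserves these properties, so $\|Aq\|$ can be made arbitrarily small. An operator with closed range maps closed subspaces of finite codimension onto closed subspaces. In that case we can therefore arrange $Aq=0$.

By optimality, $\langle g,\cdot\rangle\ge0$ on $K^J$. Hence $g\in E^J$, so $b\perp Y$ and $\langle g,q\rangle=0$. For $x\in K^F$ we have $tq+x\in K^J$ when $t$ is large. It follows that $\langle g,\cdot\rangle\ge0$ on $K^F$. It also follows that the cone $\Gamma=\{x\in K^F:Ax\in Y\}$ lies in $X:=(E^F)^\perp$.

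The operator $P_{Y^\perp}A$ has finite rank, so Lemma 2.1 applies to $\Gamma$. With $\Pi$ denoting the projection onto $E^F$, we obtain $\|\Pi x\|\le d(x,\Gamma)\le\kappa(\|Ax\|+d(x,K^F))$. Adding elements of $X$ to $x$ changes neither $\Pi x$ nor $d(x,K^F)$. Therefore

$$\|\Pi x\|\le\kappa\bigl(d(Ax,AX)+d(x,K^F)\bigr),\qquad x\in H. \tag{2.6}$$

(2) *The operator of the model.* Let $\tilde A=A|_X:X\to H$ and $\sigma>0$. Let $Q_\sigma$ be the spectral projection of $\tilde A\tilde A^*$ for $(0,\sigma)$, and let $X_\sigma$ be the spectral subspace of $\tilde A^*\tilde A$ for $[\sigma,\infty)$. Put
$$A_\sigma=(I-Q_\sigma)A,\qquad H_\sigma=E^F\oplus X_\sigma,\qquad \eta_\sigma=\|Q_\sigma A\Pi\|.$$
As $\sigma\downarrow0$, $Q_\sigma\to0$ strongly. Since $\Pi$ has finite rank, $\eta_\sigma\to0$. If $A$ has closed range, so does $\tilde A$, and then $Q_\sigma=0$ for small $\sigma$.

The range of $Q_\sigma$ lies in the closure of $AX$, so (2.6) gives

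$$\|\Pi x\|\le\kappa\bigl(\|A_\sigma x\|+d(x,K^F)\bigr), \tag{2.7}$$

with $\kappa$ independent of $\sigma$. For bounded Borel functions $\phi$ we have $\phi(\tilde A\tilde A^*)\tilde A=\tilde A\phi(\tilde A^*\tilde A)$. Consequently, the range of $A_\sigma^*$ lies in $H_\sigma$, and every $x\in X_\sigma$ satisfies $Q_\sigma Ax=0$ and $\|A_\sigma x\|\ge\sqrt\sigma\|x\|$. Together with (2.7), this gives $\kappa_\sigma\ge1$ such that

$$\|x\|^2\le\kappa_\sigma\bigl(\|A_\sigma x\|^2+d(x,K^F)^2\bigr),\qquad \|Q_\sigma Ax\|\le\eta_\sigma\|\Pi x\|,\qquad x\in H_\sigma. \tag{2.8}$$

(3) *The orbit of the model.* Define
$$\xi_m=0,\qquad \zeta_k=P_k^F\xi_{k-1},\qquad \xi_k=\zeta_k-\alpha_k(g+A_\sigma^*A_\sigma\zeta_k).$$
Let $w_k$ be as in Lemma 2.3(ii), and put $\delta_k=\zeta_k-P_k^Fw_{k-1}$. All these vectors lie in $H_\sigma$, and $\|\delta_k\|\le\|\xi_{k-1}-w_{k-1}\|$. By (2.2) for $A_\sigma$,

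$$\|\xi_k-w_k\|^2\le\|\delta_k\|^2-\alpha_k\|A_\sigma\delta_k\|^2+\alpha_k\|A\|^2M_1^2\lambda^2. \tag{2.9}$$

The constants $M_2,M_3,M_4$ below do not depend on $\sigma$. As long as $\|\xi_j\|\le1$ for $j<k$, Lemma 2.3 gives $d(\delta_k,K^F)\le M_2\lambda$. Then (2.8) and (2.9) imply
$$\|\xi_k-w_k\|^2\le(1-\alpha_k/\kappa_\sigma)\|\xi_{k-1}-w_{k-1}\|^2+\alpha_kM_3\lambda^2.$$
Put $M_\sigma=M_1+(\kappa_\sigma M_3)^{1/2}$ and require $M_\sigma\lambda\le1$. Induction shows that $\|\xi_k-w_k\|^2\le\kappa_\sigma M_3\lambda^2$ and $\|\xi_k\|\le M_\sigma\lambda$ for all $k$.

Summing (2.9) gives $\sum\alpha_k\|A_\sigma\delta_k\|^2\le\|A\|^2M_1^2\lambda^2\sum\alpha_k$. Apply (2.7) to $\delta_k$ and use $\|\zeta_k-\delta_k\|\le M_1\lambda$ to get

$$\sum\alpha_k\|\Pi\zeta_k\|^2\le M_4\lambda^2\sum\alpha_k. \tag{2.10}$$

(4) *The comparison.* Let $t=M_\sigma\lambda$. For sufficiently small $\lambda$, depending on $\sigma$ and $q$, (2.4) gives $P_k(tq+\xi_{k-1})=tq+\zeta_k$. Put $d=z_k-tq-\zeta_k$ and $h=Az_k-A_\sigma\zeta_k$. Since $A_\sigma^*A_\sigma=A^*A_\sigma$, we have
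$$y_k-tq-\xi_k=d-\alpha_kA^*h,\qquad h-Ad=tAq+Q_\sigma A\zeta_k,$$
and $\|d\|\le\|y_{k-1}-tq-\xi_{k-1}\|$. From (2.2), (2.8), and (2.10),
$$\|y_n-tq-\xi_n\|^2\le\|y_m-tq\|^2+2\bigl(M_\sigma^2\|Aq\|^2+M_4\eta_\sigma^2\bigr)\lambda^2\sum\alpha_k.$$
Choose first $\sigma$ and then $q$ so that the coefficient of $\lambda^2\sum\alpha_k$ is at most $\eta$. If $A$ has closed range, it can be made zero. Now (2.5) follows with $M=(2\|q\|+1)M_\sigma$. $\square$

We turn to general closed convex sets. Let $N_{C_i}(p)=\{\mu:\langle\mu,x-p\rangle\le0\text{ for all }x\in C_i\}$. We say that *Lagrange multipliers exist at $p$* if

$$-\nabla f(p)\in N_{C_1}(p)+\dots+N_{C_N}(p). \tag{2.11}$$

By the sum rule for normal cones, this holds, for example, when $C_1$ meets the interior of $C_2\cap\dots\cap C_N$. The next lemma produces an approximate cycle for the linearized problem. Studying cycles through their difference vectors is an idea found in [1].

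**LEMMA 2.5.** *Assume (2.11) with $p=0$, and let $K_i=\bigcup_{t>0}tC_i$. For each $\eta>0$, there are $N$-periodic sequences $u_i\in H$, $v_i\in K_i$, and $\mu_i\in N_{C_i}(0)$ such that*

$$u_i=u_{i-1}-g-\mu_i,\qquad \|u_i-v_i\|^2-2\langle\mu_i,v_i\rangle\le\eta. \tag{2.12}$$

*Proof.* The set $D=\{\mu\in\prod_iN_{C_i}(0):\sum_i\mu_i=-Ng\}$ is a nonempty closed convex subset of $H^N$. Define $U(\mu)_i=-\sum_{j\le i}(\mu_j+g)$, so that $U(\mu)_0=U(\mu)_N=0$ on $D$. For $\mu,\mu'\in D$ and $\delta=U(\mu)-U(\mu')$,
$$-\langle\delta,\mu-\mu'\rangle=\sum_i\langle\delta_i,\delta_i-\delta_{i-1}\rangle=\tfrac12\|\mu-\mu'\|^2.$$
Since $U$ is Lipschitz, $\mu\mapsto P_D(\mu+sU(\mu))$ is a strict contraction of $D$ for small $s>0$. Let $\mu$ be its fixed point, $U=U(\mu)$, and $\gamma=\langle U,\mu\rangle$. Then $\langle U,\mu'\rangle\le\gamma$ for all $\mu'\in D$.

We claim that $(U,\gamma)$ lies in the closure of the convex cone
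$$W=\bigl\{\bigl((v_i-h)_{i=1}^N,\ N\langle g,h\rangle+t\bigr):v_i\in K_i,\ h\in H,\ t\ge0\bigr\}.$$
Otherwise, some $(\nu,-\tau)$ in the polar cone of $W$ satisfies $\langle\nu,U\rangle>\tau\gamma$. Polarity means that $\tau\ge0$, $\nu_i\in N_{C_i}(0)$, and $\sum\nu_i=-\tau Ng$. But then $(\mu+\nu)/(1+\tau)\in D$, which gives $\langle\nu,U\rangle\le\tau\gamma$. This proves the claim.

For any $\rho>0$ we can therefore choose $h$ and $v$ so that $u_i:=U_i+h$ satisfies $\|u-v\|\le\rho$ and $\langle\mu,u\rangle=\gamma-N\langle g,h\rangle\ge-\rho$. Thus $\sum_i\langle\mu_i,v_i\rangle\ge-\rho(1+\|\mu\|)$. Each term of this sum is nonpositive, so each obeys the same lower bound. A small $\rho$ gives (2.12). $\square$

**THEOREM 2.6.** *Let $T_i=P_i$ and assume (2.11). For each $\eta>0$, there are $M,\lambda_0>0$ such that every orbit with $0\le\alpha_k\le\lambda_0$ satisfies*

$$\|y_n-p\|\le\Bigl(\|y_m-p\|^2+\eta\sum\alpha_k^2\Bigr)^{1/2}+M\Bigl(\alpha_{m+1}+\sum_{m<k<n}|\alpha_{k+1}-\alpha_k|\Bigr). \tag{2.13}$$

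*Proof.* Apply Lemma 2.5 with $\eta/2$. Choose $\lambda_0$ so that $\lambda_0v_i\in C_i$, $\lambda_0\|A\|^2\le1$, and $\lambda_0\|Au_i\|^2\le\eta/2$ for all $i$. Put $d_k=y_k-\alpha_k(u_k-g)$, where $\alpha_m$ is read as $0$.

Fix $k$ and suppress this index on $\alpha,u,v,\mu,z$. Let $e=y_{k-1}-z-\alpha\mu$. By (2.12),
$$d':=y_{k-1}-\alpha(u_{k-1}-g)=(z-\alpha u)+e.$$
Since $z=P_ky_{k-1}$, $\alpha v\in C_k$, and $\langle\mu,z\rangle\le0$, we have $\langle z-\alpha v,e\rangle\ge\alpha^2\langle\mu,v\rangle$. Hence
$$\|d'\|^2-\|z-\alpha u\|^2\ge\|e\|^2+2\alpha\langle v-u,e\rangle+2\alpha^2\langle\mu,v\rangle\ge-\tfrac12\eta\alpha^2.$$
Also $d_k=(z-\alpha u)-\alpha A^*Az$, so (2.2) gives
$$\|d_k\|^2\le\|z-\alpha u\|^2+\alpha^3\|Au\|^2\le\|d'\|^2+\eta\alpha^2.$$
Finally, $\|d'\|\le\|d_{k-1}\|+|\alpha_k-\alpha_{k-1}|\max_i\|u_i-g\|$. Now (2.3) yields (2.13) for any $M\ge2\max_i\|u_i-g\|$. $\square$

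For general nonexpansive mappings satisfying (1.4), let $L=\|g\|+\|A\|^2$ and

$$\omega(\delta)=f(p)-\inf\bigl\{f(x):\|x-p\|\le2,\ \min_i\|x-R_ix\|\le2L\delta\bigr\}. \tag{2.14}$$

This function is nonnegative and nondecreasing. Lemma 2.2, (1.4), and the weak lower semicontinuity of $f$ show that $\omega(\delta)\to0$ as $\delta\downarrow0$.

**THEOREM 2.7.** *Assume (1.4), let $y_m=p$, and put $v=\alpha_{m+1}+\dots+\alpha_{m+N}+\sum|\alpha_{k+N}-\alpha_k|$. If $Lv\le1$ and $2\omega(v)\sum\alpha_k\le1$, then*

$$\max_{m\le k\le n}\|y_k-p\|^2\le2\omega(v)\sum\alpha_k. \tag{2.15}$$

*Proof.* Any $N$ consecutive steps with indices in $(m,n+N]$ have sum at most $v$. In particular, $\alpha_k\|A\|^2\le1$, so each step of (2.1) is nonexpansive.

Suppose that $\|y_j\|\le1$ for $m\le j<k$. Then $\|y_j-z_j\|\le L\alpha_j$ for $m<j\le k$, and so $\|y_k\|\le2$. If $k<m+N$, then $\|y_k\|\le Lv$. If $k\ge m+N$, we start from $\|y_{m+N}-y_m\|\le L(\alpha_{m+1}+\dots+\alpha_{m+N})$ and use
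$$\|y_{j+N}-y_j\|\le\|y_{j+N-1}-y_{j-1}\|+L|\alpha_{j+N}-\alpha_j|,\qquad m<j\le k-N.$$
This gives $\|y_k-y_{k-N}\|\le Lv$, and we also have $\|y_k-R_ky_{k-N}\|\le Lv$. In both cases, $\|y_k-R_ky_k\|\le2Lv$.

Convexity and the inequality $f(y_k)\le f(z_k)-\frac12\alpha_k\|\nabla f(z_k)\|^2$ now give
$$\|y_k\|^2\le\|z_k\|^2+2\alpha_k\bigl(f(0)-f(y_k)\bigr)\le\|y_{k-1}\|^2+2\alpha_k\omega(v).$$
Summing these inequalities shows that $\|y_k\|\le1$, which closes the induction and proves (2.15). $\square$

## 3. Iterative algorithm

We return to (1.2) and the original origin. Put $\beta_n=\alpha_n\varepsilon_n$, and suppose that $\beta_n\to0$ and $\sum\beta_n=\infty$. Let $m^*$ be the least $n>m$ with $\beta_{m+1}+\dots+\beta_n\ge1$, and set

$$I_m=\{m+1,\dots,m^*\},\qquad v_m=\alpha_{m+1}+\dots+\alpha_{m+N}+\sum_{k\in I_m}|\alpha_{k+N}-\alpha_k|. \tag{3.1}$$

For large $m$ we have $1\le\sum_{k\in I_m}\beta_k\le2$. The following lemma is proved by iterating along $m,m^*,m^{**},\dots$.

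**LEMMA 3.1.** *Let $s_n,c_n\ge0$ and $0<\theta<1$. Suppose that, for all large $m$, $s_{m^*}\le\theta s_m+c_m$ and $s_k\le s_m+c_m$ for $k\in I_m$. If $\{c_m\}$ is bounded, so is $\{s_n\}$. If $c_m\to0$, then $s_n\to0$.*

*Remark 3.2.* With constant $\varepsilon_n$, scheme (1.2) descends from the methods of Halpern [8], Wittmann [15], and Bauschke [2], and is a hybrid steepest descent method in the sense of Yamada [16]. Vanishing regularization with a single projection is treated by May [11], following Cominetti, Peypouquet, and Sorin [6].

The closest results known to us are those of Yao, Chen, and Xu [17] and Ceng, Ansari, and Yao [5] for one nonexpansive mapping; see also [14]. They cover more general objectives. They use an error bound and a coupling of the parameters which, for a linear error bound, reads $\alpha_n=o(\varepsilon_n)$. Iusem, Jofré, and Thompson [10] combine regularization with randomly chosen constraints in finite dimensions, under a regularity assumption and with square summable steps.

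Such conditions arise because the usual estimate of the squared distance to a solution loses $O(\alpha_n^2)$ per step. Apart from boundary and variation terms, Theorem 2.6 reduces this loss to $o(\alpha_n^2)$. For monotone steps, Theorem 2.4 reduces it to $o(\alpha_n^3)$, and it removes the loss altogether when $A$ has closed range. Lemma 2.3(i) is the standard linear regularity argument [3], and Lemma 2.3(ii) is in the spirit of Meshulam's boundedness theorem [12]. Comparison with restarted orbits is familiar from stochastic approximation [4].

The main result follows.

**THEOREM 3.3.** *Suppose that*

- (1) *$\alpha_n\to0$ and $\varepsilon_n\to\varepsilon\in[0,\infty)$;*
- (2) *$\sum_n\alpha_n\varepsilon_n=\infty$.*

*If $\varepsilon>0$, let $p=x_\varepsilon$. If $\varepsilon=0$, assume that $S\neq\emptyset$ and let $p=S^\circ$. Suppose also that one of the following holds, where in* (a)–(c) *we take $\varepsilon=0$ and $T_i=P_i$:*

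- (a) *the $C_i$ are polyhedra and $A$ has closed range;*
- (b) *the $C_i$ are polyhedra and $\sup_m\sum_{k\in I_m}\alpha_k\bar\alpha_k^2<\infty$, where $\bar\alpha_k=\sup_{j\ge k}\alpha_j$;*
- (c) *(2.11) holds, $\sup_m\sum_{k\in I_m}\alpha_k^2<\infty$, and $\sum_{k\in I_m}|\alpha_{k+1}-\alpha_k|\to0$;*
- (d) *(1.4) holds, $v_m\to0$, $\sum_{k\in I_m}|\beta_{k+N}-\beta_k|\to0$, and $\omega(v_m)\sum_{k\in I_m}\alpha_k\to0$, where $\omega$ is the function (2.14) for $f_\varepsilon$ and $p$ (with $f_0=f$).*

*Then, for every $x_0$, the sequence (1.2) converges in norm to $p$.*

*Proof.* For $\varepsilon>0$, the function $f_\varepsilon$ is, up to a constant, a least squares functional with operator $(A^*A+\varepsilon I)^{1/2}$. So Section 2 applies to it. Below, $m$ is large. In particular, $\alpha_k(\|A\|^2+\varepsilon_k)\le1$ and $|\varepsilon_k-\varepsilon|\le\varepsilon_k$ for $k>m$.

(1) *Orbits restarted at $p$ stay near $p$.* Let $y_k=y_k^{(m)}$ be the orbit (2.1) for $f_\varepsilon$ with $y_m=p$. We claim that
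$$\rho_m:=\max_{k\in I_m}\|y_k-p\|\to0.$$
In case (a), this is Theorem 2.4 with $\eta=0$ and $\lambda=\bar\alpha_{m+1}$. In case (b), split $I_m$ into the intervals on which $\lambda/2<\bar\alpha_k\le\lambda$, where $\lambda=2^{-j}\bar\alpha_{m+1}$ and $j\ge0$. Theorem 2.4 and (2.3) give
$$\rho_m\le\Bigl(4\eta\sum_{k\in I_m}\alpha_k\bar\alpha_k^2\Bigr)^{1/2}+2M\bar\alpha_{m+1}.$$
Let $m\to\infty$ and then $\eta\downarrow0$. Case (c) follows from Theorem 2.6 by the same two limits, and case (d) follows from Theorem 2.7.

(2) *Boundedness, and the case $\varepsilon>0$.* Write $B_k=A^*A+\varepsilon_kI$, $d_k=T_kx_{k-1}-T_ky_{k-1}$, and $\pi_k=\prod_{j=m+1}^k(1-\beta_j)$. Then $\pi_{m^*}\le1/2$, $0\le I-\alpha_kB_k\le(1-\beta_k)I$, and

$$x_k-y_k=(I-\alpha_kB_k)d_k-\alpha_k(\varepsilon_k-\varepsilon)T_ky_{k-1}. \tag{3.2}$$

Consequently, for $k\in I_m$,
$$\|x_k-p\|\le\pi_k\|x_m-p\|+\rho_m+(\|p\|+\rho_m)\sum_{j\in I_m}\alpha_j|\varepsilon_j-\varepsilon|.$$
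The last sum is at most $2$, and it tends to zero if $\varepsilon>0$. By Lemma 3.1, $\{x_n\}$ is bounded, and it converges to $p$ if $\varepsilon>0$. From now on, $\varepsilon=0$.

(3) *All weak cluster points lie in $C$.* Boundedness gives $x_n-T_nx_{n-1}\to0$, and hence $x_{n+N}-R_nx_n\to0$. We show that $x_n-R_nx_n\to0$.

In case (d), we argue as in [13]. For some $M$,
$$\|x_{k+N}-x_k\|\le(1-\beta_k)\|x_{k+N-1}-x_{k-1}\|+M\bigl(|\alpha_{k+N}-\alpha_k|+|\beta_{k+N}-\beta_k|\bigr).$$
Lemma 3.1 gives $x_{n+N}-x_n\to0$, as required.

In cases (a)–(c), the squared lengths of the $N$ moves leading from $x$ to $R_nx$ have sum at most $\|x-p\|^2-\|R_nx-p\|^2$. This implies (1.4). Since $\|R_n^{j+1}x-R_n^jx\|$ is nonincreasing in $j$, it also implies
$$\|R_n^{j+1}x-R_n^jx\|^2\le N\|x-p\|^2/(j+1).$$
For fixed $j$ we have $x_n-R_n^jx_{n-jN}\to0$. Letting $n\to\infty$ and then $j\to\infty$ gives $x_n-R_nx_n\to0$.

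There are only $N$ mappings $R_n$, so Lemma 2.2 and (1.4) complete this step.

(4) *Convergence.* Use $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$ in (3.2), together with
$$\|(I-\alpha_kB_k)d\|^2\le\langle(I-\alpha_kB_k)d,d\rangle=(1-\beta_k)\|d\|^2-\alpha_k\|Ad\|^2.$$
We obtain

$$\|x_k-y_k\|^2\le(1-\beta_k)\|x_{k-1}-y_{k-1}\|^2+\beta_k\gamma_{m,k}, \tag{3.3}$$

where $\gamma_{m,k}=-2\langle T_ky_{k-1},x_k-y_k\rangle-\|Ad_k\|^2/\varepsilon_k$.

We claim that $\limsup_m\max_{k\in I_m}\gamma_{m,k}\le0$. Otherwise, $\gamma_{m,k}\ge c>0$ along a sequence of pairs with $m\to\infty$ and $k\in I_m$. We may assume that $x_k\to\bar x$ weakly along it, and $\bar x\in C$ by step (3). Boundedness forces $\|Ad_k\|^2=O(\varepsilon_k)$. By step (1), $y_k\to p$, $T_ky_{k-1}\to p$, and $d_k-(x_k-p)\to0$. Hence $A\bar x=Ap$, so $\bar x\in S$. Since $p$ is the projection of $0$ onto $S$, we reach the contradiction $c\le-2\langle p,\bar x-p\rangle\le0$.

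It now follows from (3.3) that $\|x_k-p\|\le\pi_k^{1/2}\|x_m-p\|+o(1)$ as $m\to\infty$, uniformly in $k\in I_m$. Lemma 3.1 gives $x_n\to p$. $\square$

*Remark 3.4.* If $\varepsilon_n\equiv\varepsilon>0$, then $\sum_{k\in I_m}\alpha_k\le2/\varepsilon$ for large $m$. Either alternative in (1.3) then gives $v_m\to0$, so (1.3) and (1.4) imply (d). Thus Theorem 3.3 contains [13, Theorem 3.6].

Because the sums $\sum_{k\in I_m}\alpha_k\varepsilon_k$ are bounded, cases (b) and (c) have simple pointwise forms.

**COROLLARY 3.5.** *Let $S\ne\emptyset$, $T_i=P_i$, $\alpha_n\downarrow0$, $\varepsilon_n\to0$, and $\sum\alpha_n\varepsilon_n=\infty$. Then $x_n\to S^\circ$ if the $C_i$ are polyhedra and $\alpha_n^2=O(\varepsilon_n)$, or if Lagrange multipliers exist at $S^\circ$ and $\alpha_n=O(\varepsilon_n)$.*

The next consequence requires neither multipliers nor an error bound.

**COROLLARY 3.6.** *Assume (1.3), (1.4), and $S\neq\emptyset$. There is a sequence $\bar\varepsilon_n\to0$, depending on the problem and on $\{\alpha_n\}$, such that $x_n\to S^\circ$ whenever $\varepsilon_n\downarrow0$ and $\varepsilon_n\ge\bar\varepsilon_n$.*

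*Proof.* Let $I_m^j$ and $v_m^j$ be given by (3.1) for the constant regularization parameter $1/j$, and let $\omega$ be the function (2.14) for $f$ and $S^\circ$. By (1.3), $v_m^j\to0$ for each $j$. Choose $m_1<m_2<\cdots$ so that $v_m^j\le1/j$ and $(j+1)\omega(v_m^j)\le1/j$ for $m\ge m_j$.

Let $\bar\varepsilon_k$ be the largest $1/j$ such that $k\in I_m^j$ for some $m\in[m_j,m_{j+1})$, and let it be $0$ if there is no such $j$. Each $j$ concerns finitely many $k$, so $\bar\varepsilon_k\to0$.

If $\varepsilon_k\ge\bar\varepsilon_k$ for all $k$, then (2) holds and $I_m\subset I_m^j$ for $m_j\le m<m_{j+1}$. For such $m$, both $v_m$ and $\omega(v_m)\sum_{k\in I_m}\alpha_k$ are at most $1/j$. By monotonicity, $\sum_{k\in I_m}|\beta_{k+N}-\beta_k|\le\varepsilon_1v_m+N\varepsilon_{m+1}\to0$. Hence (d) holds. $\square$

## 4. Sharpness of the conditions

In this section $T_i=P_i$ and $\varepsilon=0$. When all $\beta_n<1$, condition (2) is necessary already for $A=0$ and $C_i=H$, since then $x_n=\prod_{k\le n}(1-\beta_k)x_0$. We show first that case (a) extends to no other operator.

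**THEOREM 4.1.** *Suppose that the range of $A$ is not closed. Then there are $b$ and two polyhedra, with $S\neq\emptyset$, having the following property. For each $x_0$, some nonincreasing null sequences $\{\alpha_n\}$ and $\{\varepsilon_n\}$ with $\sum\alpha_n\varepsilon_n=\infty$ make $\{x_n\}$ unbounded.*

*Proof.* Take $b\in\overline{AH}\setminus AH$ and $a=A^*b\ne0$. Let $C_1=a^\perp$ and $C_2=H$. Since $\nabla f(0)=-a$, we have $0\in S$.

Fix $0<\alpha\le\|A\|^{-2}$ and put $D=2I-\alpha A^*A\ge I$. Two steps of (2.1) with this step size give the nonexpansive mapping
$$\Phi x=z-\alpha D\nabla f(z),\qquad z=P_1x.$$
If $\Phi x=x$, then $D\nabla f(z)=ta$ for some real $t$. Equivalently,
$$A^*\bigl[A(Dz+\alpha a)-(2+t)b\bigr]=0.$$
The bracket lies in $\overline{AH}$ and hence vanishes. Since $b\notin AH$, we get $t=-2$ and $Dz+\alpha a\in\ker A$. Thus $z+\alpha D^{-1}a\in\ker A$. The inner product with $a$ gives $\langle D^{-1}a,a\rangle=0$, which is impossible. A nonexpansive mapping of $H$ with a bounded sequence of iterates has a fixed point (see [7]). So every sequence of iterates of $\Phi$ is unbounded.

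Now define the parameters in stages of even length. In stage $j$, use the step $1/(j+\|A\|^2)$ and a constant regularization parameter smaller than $1/j$ and all its predecessors. By continuity, this parameter can be taken so small that some iterate of the stage has norm greater than $j$. Prolong the stage until it contributes at least $1$ to $\sum\beta_n$. $\square$

**THEOREM 4.2.** *Let $\alpha_n\downarrow0$, $\varepsilon_n\to0$, and $\sum\alpha_n\varepsilon_n=\infty$. Suppose that*

$$\sup\{(n-m)\alpha_n^r:m\ge0,\ n\in I_m\}=\infty. \tag{4.1}$$

*In each of the following cases, there is a problem with $S^\circ=0$ for which $x_n\not\to0$, whatever the initial point:*

- (i) *$r=3$, with two half-spaces in a separable Hilbert space and $A$ compact and injective;*
- (ii) *$r=2$, with two closed convex sets in $\mathbb R^3$ satisfying $C_1\cap\operatorname{int}C_2\neq\emptyset$.*

*Proof.* Choose $m_j\to\infty$ and $n_j\in I_{m_j}$ with $(n_j-m_j)\alpha_{n_j}^r\ge4^j$ for $j\ge1$. Put $\Lambda_j=\{m_j+1,\dots,n_j\}$.

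(i) Let $\sigma_j=(\sum_{k\in\Lambda_j}\alpha_k)^{-1/2}\le2^{-j}$. On $H=\mathbb R\times\ell^2$, define
$$A(t,z)=\bigl(t,(\sigma_jz_j-2^{-j}t)_j\bigr),\qquad b=(1,0),\qquad C_1=\{t\le0\},\qquad C_2=\{t\ge0\}.$$
Then $S=\{0\}$. Suppose that $x_k=(t_k,z_k)\to0$, and let $t'_k$ be the first coordinate of $P_kx_{k-1}$. The recursion reads
$$t_k=\bigl(1-\tfrac43\alpha_k-\beta_k\bigr)t'_k+\alpha_k\Bigl(1+\sum_j2^{-j}\sigma_jz_{k-1,j}\Bigr),$$
$$z_{k,j}=(1-\alpha_k\sigma_j^2-\beta_k)z_{k-1,j}+2^{-j}\sigma_j\alpha_kt'_k.$$
For large even $k$, we have $t'_k\ge0$ and so $t_k>0$. Hence, eventually, $t'_k=0$ for odd $k$ and $t'_k\ge\alpha_{k-1}/2$ for even $k$.

For large $j$, the numbers $\alpha_k\sigma_j^2+\beta_k$ with $k\in\Lambda_j$ are at most $1/2$ and have sum at most $3$. By monotonicity, the even indices carry at least a quarter of $\sum_{k\in\Lambda_j}\alpha_k=\sigma_j^{-2}$. Therefore
$$z_{n_j,j}+|z_{m_j,j}|\ge\frac{e^{-6}}8\,2^{-j}\alpha_{n_j}\sigma_j^{-1}\ge\frac{e^{-6}}8\,2^{-j}\bigl((n_j-m_j)\alpha_{n_j}^3\bigr)^{1/2}\ge\frac{e^{-6}}8.$$
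This contradicts $x_k\to0$.

(ii) Let $\lambda_j=\alpha_{n_j}/10$, and define the convex function
$$G(s,y,z)=y+z+\sum_j4^{-j}\bigl(-z-\lambda_j(1+s)\bigr)_+.$$
Take $C_1=\{y\le0,\ z=0\}$, $C_2=\{G\le0\}$, and $f(s,y,z)=\frac12(y-1)^2$. Then $S^\circ=0$ and $(0,-1,0)\in C_1\cap\operatorname{int}C_2$. The subgradients of $G$ have the form
$$\xi=\Bigl(-\sum_j4^{-j}\tau_j\lambda_j,\ 1,\ 1-\sum_j4^{-j}\tau_j\Bigr),\qquad 0\le\tau_j\le1,$$
with $\tau_j=1$ wherever $-z>\lambda_j(1+s)$. In particular, $1\le\|\xi\|^2\le3$.

Let $x=(s,y,0)$ with $s\ge-1$. If $y\le0$, then $x\in C_2$. If $y>0$, then $P_2x=(s',y',z')=x-\kappa\xi$ with $\kappa>0$ and $\xi\in\partial G(P_2x)$. We have $y=G(x)-G(P_2x)\le3\kappa$. Also $\kappa\le y$, because $(s,0,0)\in C_2$. Thus $y'\ge0$ and $-z'\ge2y/9$. If moreover $y\ge\alpha_{n_j}$ and $s'\le1$, then $\tau_j=1$, and

$$s'\ge s+4^{-j}\alpha_{n_j}^2/30. \tag{4.2}$$

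Suppose that $x_k=(s_k,y_k,z_k)\to0$. Since $z_k=0$ for odd $k$, the preceding paragraph gives $y_k\ge\min\{y_{k-1},0\}+\alpha_k$ for all large $k$. As $\sum\alpha_k=\infty$, eventually $y_k>0$. For large odd $k$ we then have $y_k=\alpha_k$ and $s_k=(1-\beta_k)s_{k-1}$. For large $j$ and even $k\in\Lambda_j$, (4.2) gives
$$s_k\ge(1-\beta_k)\bigl(s_{k-1}+4^{-j}\alpha_{n_j}^2/30\bigr).$$
At least a quarter of the indices in $\Lambda_j$ are even, and $\prod_{k\in\Lambda_j}(1-\beta_k)\ge e^{-4}$ for large $j$. Hence $s_{n_j}+|s_{m_j}|\ge e^{-4}/120$, a contradiction. $\square$

**COROLLARY 4.3.** *Let $\alpha_n\downarrow0$, $\varepsilon_n\to0$, $\sum\alpha_n\varepsilon_n=\infty$, and $\alpha_{m+1}=O(\alpha_{m^*})$. Consider solvable problems in arbitrary Hilbert spaces, with $T_i=P_i$.*

- (i) *Convergence to $S^\circ$ holds for all problems with polyhedral constraints if and only if $\sup_m\sum_{k\in I_m}\alpha_k^3<\infty$.*
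- (ii) *It holds for all problems with Lagrange multipliers at $S^\circ$ if and only if $\sup_m\sum_{k\in I_m}\alpha_k^2<\infty$.*

*For $\alpha_n=n^{-a}$ and $\varepsilon_n=n^{-c}$, where $a,c>0$ and $a+c\le1$, these conditions are $c\le2a$ and $c\le a$, respectively.*

*Proof.* Sufficiency is contained in Theorem 3.3. Since $\sum_{k\in I_m}\alpha_k^r=O\bigl((m^*-m)\alpha_{m^*}^r\bigr)$, unboundedness of these sums implies (4.1), and Theorem 4.2 gives necessity. For the powers, $\beta_k\ge1/k$ gives $m^*\le3m+2$. So $\alpha_{m+1}=O(\alpha_{m^*})$, and $\sum_{k\in I_m}\alpha_k^r=\sum_{k\in I_m}\beta_kk^{c-(r-1)a}$ has exact order $m^{c-(r-1)a}$. $\square$

*Remark 4.4.* Without the assumption $\alpha_{m+1}=O(\alpha_{m^*})$, a gap remains for nonincreasing steps. For $r=2,3$, Theorem 3.3 asks that the steps be uniformly bounded in $\ell^r(I_m)$, whereas Theorem 4.2 shows only that a uniform bound in weak $\ell^r(I_m)$ is necessary. We do not know whether the weaker bound is sufficient.
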